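# Finite-Horizon Bayesian Bandits: The Exact Gap of the Lagrangian Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-horizon Bayesian bandits are a basic model of learning under a deadline, but their dynamic program is exponential in the number of arms. Policies are therefore designed and evaluated through the Lagrangian relaxation. For arbitrary independent priors, the best guarantee known for a polynomial-time policy has been $1/2$, and the worst-case gap of the relaxation has been unknown. In this work, we determine this gap for every number of arms $n$ and every number $K$ of pulls per round. We give a polynomial-time index policy that earns at least

$$\gamma_{n,K}=1-\binom nK\Big(\frac Kn\Big)^K\Big(1-\frac Kn\Big)^{n-K+1}\ \ge\ 1-\frac{K^Ke^{-K}}{K!}$$

times the Lagrangian bound, for every horizon. No policy, efficient or not, can guarantee a larger fraction, even for Bernoulli arms. This yields a $(1-1/e)$-approximation of the Bayes-optimal reward for the classical problem with $K=1$, and a $(1-1/\sqrt{2\pi K})$-approximation in general.

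## 1 Introduction

Sequential allocation among alternatives of unknown quality has been studied from the Bayesian viewpoint since the 1950s (Bradt et al., 1956). When one arm is pulled at a time and rewards are discounted geometrically over an infinite horizon, an index policy is optimal (Gittins, 1979). This is no longer true under a deadline or with simultaneous pulls. Both features are present in applications such as assortment planning and interactive marketing (Caro and Gallien, 2007; Bertsimas and Mersereau, 2007). The standard remedy is to impose the limit on pulls in each round only in expectation. The resulting Lagrangian relaxation decouples the arms and gives a tractable upper bound (Whittle, 1988; Hawkins, 2003; Adelman and Mersereau, 2008).

In this paper, we ask how far this bound can exceed the optimal reward, and how much of it an efficient policy can collect. The difficulty is that single-arm plans which share the capacity on average collide when they are executed together. A collision delays exploration, and the delay affects all later rewards. We show that these delays cost nothing in the worst-case ratio. The exact guarantee is the same as for a single round in which $n$ independent requests compete for $K$ places.

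### 1.1 Related Work

Constant-factor approximations for finite-horizon Bayesian bandits were obtained by Goel et al. (2009), and by Farias and Madan (2011), who proved a ratio of $1/8$ for multiple pulls. Without the martingale structure of Bayesian updating, Gupta et al. (2011) obtained $1/48$. Ma (2018) improved this to $4/27$ using the time-indexed relaxation that we study. He showed that its gap is $1/2$ in a general model where abandoned arms cannot be resumed, and left the gap undetermined when they can. Guha (2026) studies relaxation gaps for the different objective in which only a final selection is rewarded.

A second line of work proves that policies based on the relaxation are asymptotically optimal when $n$ and $K$ grow proportionally and the horizon is fixed (Hu and Frazier, 2017; Zayas-Cabán et al., 2019; Brown and Smith, 2020). These results cover more general arms than ours, but they are not uniform in the horizon. For example, the explicit bound of Brown and Smith grows exponentially with it.

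The closest results are those of Guha et al. (2010) and Guha and Munagala (2013). They obtain a ratio of $1/2$, up to an arbitrarily small loss, and the latter paper covers every $K$. They also show that $1/2$ is tight for the weaker relaxation that constrains only the total number of pulls. To our knowledge, this has remained the best ratio for general Bayesian arms. Their policies never return to an arm and allow a reward budget for each arm; we do not treat these two restrictions.

Our analysis uses two established ideas. Writing the reward in terms of a nonincreasing index goes back to Weber's (1992) proof of the Gittins theorem. The constant $\gamma_{n,K}$ is known in single-round problems as the correlation gap of the uniform matroid (Yan, 2011).

Our contributions are the following:

- We construct an index from an optimal solution of the relaxation, and prove that its values interlace with the optimal dual prices (Theorem 6).
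- We show that the resulting policy earns at least $\gamma_{n,K}$ times the Lagrangian bound (Theorem 7). An example shows that the constant is optimal for every $n$ and $K$ (Proposition 3).
- For rewards in $[0,1]$ and horizon $T$, we obtain an optimality gap of at most $T\sqrt{K/(2\pi)}$, with no nondegeneracy assumption (Corollary 8).

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $x\wedge y=\min\{x,y\}$. The indicator of an event $A$ is $\mathbb I\{A\}$, and $\mathbb E[X;A]$ stands for $\mathbb E[X\,\mathbb I\{A\}]$. Time steps of the real system are called *rounds*, and time steps of the relaxation are called *slots*.

## 2 System Setup

There are $n$ arms, a capacity $K\in[n]$ and a horizon $T$. Arm $i$ is a Markov chain $X_{i,0},\dots,X_{i,T}$ on a finite state space, with a known initial state. The chains are independent. We take the state spaces to be disjoint, and write $\mathcal S$ for their union and $P$ for the transition matrix. The $(k+1)$-th pull of arm $i$ earns the expected reward $\mu(X_{i,k})$ and reveals $X_{i,k+1}$. An arm that is not pulled keeps its state.

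In a Bayesian bandit, a state is a posterior distribution and $\mu$ is the posterior mean reward. We use only the following property.

**Assumption 1.** For every $x\in\mathcal S$, we have $\mu(x)\ge0$ and $\sum_{x'}P(x,x')\mu(x')=\mu(x)$.

An admissible policy $\pi$ pulls at most $K$ distinct arms in each round, based on past observations and independent randomization. If it pulls arm $i$ a total of $N_i$ times, its reward is

$$\mathtt{REW}_\pi=\sum_{i=1}^n\mathbb E\Big[\sum_{k=0}^{N_i-1}\mu(X_{i,k})\Big].$$

The Bayes-optimal reward is $\mathtt{OPT}=\max_\pi\mathtt{REW}_\pi$. Polynomial time means polynomial in $T$ and in the size of the rational input $(P,\mu)$.

Let $\theta_i=\mu(X_{i,T})$. The event $\{N_i>k\}$ is determined by $X_{i,0},\dots,X_{i,k}$, the other chains and the randomization. Given these, $\theta_i$ has mean $\mu(X_{i,k})$. Hence every admissible policy satisfies

$$\mathtt{REW}_\pi=\sum_{i=1}^n\mathbb E[\theta_iN_i].\tag{1}$$

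## 3 Application: Selecting Content from a Large Catalogue

Suppose that a platform displays $K$ out of $n$ items in each round. A displayed item is clicked with an unknown probability, and these probabilities have arbitrary independent priors. The state of an item is its number of clicks and its number of failures, and states with $T$ observations are made absorbing. Each item then has $O(T^2)$ states, and Assumption 1 follows from the tower property.

When the catalogue is large or clicks are rare, the best items cannot be identified before the deadline, and worst-case regret bounds are vacuous. Our guarantee still applies. The policy earns at least $63\%$ of the optimal expected number of clicks for $K=1$, $72\%$ for $K=2$, $87\%$ for $K=10$ and $96\%$ for $K=100$.

We next define the benchmark behind these guarantees.

## 4 The Lagrangian Upper Bound

**Definition 1 (Plan).** A plan $\sigma$ for an arm is an admissible policy for the system that contains only this arm. In each slot $t\in[T]$, it either pulls or rests. We denote its reward by $R(\sigma)$ and its probability of pulling in slot $t$ by $y_t(\sigma)$.

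The relaxation chooses one plan for each arm:

$$\mathtt{LP}=\max\Big\{\sum_{i=1}^nR(\sigma_i)\ :\ \sum_{i=1}^ny_t(\sigma_i)\le K\ \text{ for all }t\in[T]\Big\}.\tag{2}$$

**Proposition 2 (Upper Bound).** $\mathtt{OPT}\le\mathtt{LP}$.

*Proof.* Given a policy $\pi$, let $\sigma_i$ run $\pi$ with the real arm $i$ and simulated copies of the other arms. These plans are feasible, and their rewards sum to $\mathtt{REW}_\pi$. ∎

Let $u_t(x)$ and $w_t(x)$ be the probabilities of pulling and of resting in state $x$ at slot $t$. Then (2) is the linear program of maximizing $\sum_{t,x}u_t(x)\mu(x)$ over $u,w\ge0$, subject to

$$\begin{aligned}
u_1(x)+w_1(x)&=\mathbb I\{x\text{ is an initial state}\},\\
u_{t+1}(x')+w_{t+1}(x')&=w_t(x')+\textstyle\sum_xu_t(x)P(x,x'),\\
\textstyle\sum_xu_t(x)&\le K.
\end{aligned}\tag{3}$$

Indeed, any feasible plans satisfy (3). Conversely, by induction on $t$, a solution of (3) is realized by the Markov plans that pull with probability $\phi_t(x)=u_t(x)/(u_t(x)+w_t(x))$, where $0/0=0$.

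Given prices $p\in[0,\infty)^T$, call $R(\sigma)-\sum_tp_ty_t(\sigma)$ the *utility* of $\sigma$. Linear programming duality gives $\mathtt{LP}=\min_{p\ge0}D(p)$, where

$$D(p)=K\sum_{t=1}^Tp_t+\sum_{i=1}^n\max_{\sigma_i}\Big\{R(\sigma_i)-\sum_{t=1}^Tp_ty_t(\sigma_i)\Big\}.$$

Moreover, if $p$ minimizes $D$, then each plan in an optimal solution of (2) maximizes the utility among all plans for its arm.

Let $B\sim\mathrm{Binomial}(n,K/n)$, and define

$$\gamma_{n,K}=\frac{\mathbb E[B\wedge K]}{K},\qquad\gamma_K=1-\frac{K^Ke^{-K}}{K!}.$$

Appendix A gives the closed form of $\gamma_{n,K}$ and shows that it decreases to $\gamma_K$ as $n$ grows.

**Proposition 3 (Limit of the Relaxation).** For all $n\ge K$ and $T>t_0=\lceil n/K\rceil$, there is a Bernoulli instance with

$$\mathtt{OPT}\le\frac{T}{T-t_0}\,\gamma_{n,K}\,\mathtt{LP}.$$

*Proof.* Let each arm always pay $1$ with probability $K/n$, and always pay $0$ otherwise. The number of good arms is distributed as $B$, so $\mathtt{OPT}\le T\,\mathbb E[B\wedge K]=\gamma_{n,K}KT$. In the relaxation, test arm $i$ in slot $\lceil i/K\rceil$, and pull it in every slot after $t_0$ if it is good. These plans are feasible and earn at least $K(T-t_0)$. ∎

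The rest of the paper shows that no instance is worse than this one. We begin with the timing of pulls in an optimal solution.

## 5 Structure of Optimal Plans

**Lemma 4 (Normalization).**

1. The program (2) has an optimal solution in which all $T$ constraints hold with equality.
2. The function $D$ has a minimizer with $p_1\ge p_2\ge\dots\ge p_T\ge0$.

*Proof.* For the first part, take optimal plans with loads $\ell_t=\sum_iy_t(\sigma_i)$. Whenever a plan rests in a slot with $\ell_t<K$, make an additional pull with probability $(K-\ell_t)/(n-\ell_t)$. The original plan is still shown $X_{i,k}$ after its own $k$-th pull. This is admissible, since the arm has been pulled at least $k$ times by then. Every load becomes $K$, and the reward does not decrease by (1).

For the second part, suppose that $p_t<p_{t+1}$, and obtain $p'$ by exchanging these two prices. Given a plan $\sigma$, let $\sigma'$ agree with it, except that when $\sigma$ rests at $t$ and pulls at $t+1$, the plan $\sigma'$ pulls at $t$ and rests at $t+1$. This is admissible, because resting reveals nothing and coins can be tossed in advance. The two plans have the same reward, and $\sigma'$ never pays more under $p$ than $\sigma$ pays under $p'$. Thus $D(p')\le D(p)$, and finitely many exchanges sort any minimizer. ∎

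From now on, fix an optimal solution $(u,w)$ of (3) with $\sum_xu_t(x)=K$ for all $t$, together with its Markov plans $\phi$. Fix also nonincreasing optimal prices $p$, and set $p_0=\infty$ and $p_{T+1}=0$.

A *session* is a maximal interval $[a,b]$ of slots in which a plan pulls its arm. It is *terminal* if $b=T$. The probability that a session starts at slot $t$ in state $x$ is

$$e_1(x)=u_1(x),\qquad e_t(x)=w_{t-1}(x)\phi_t(x)\quad(t\ge2).$$

Let $e_t=\sum_xe_t(x)$. For $t<T$, we have the balance equation

$$\mathbb E[\text{number of sessions that end at slot }t]=e_{t+1},\tag{4}$$

because both sides equal $K$ minus the expected number of arms pulled in both slots $t$ and $t+1$.

Equation (4) lets us picture $K$ servers, each of which takes up a random newly starting session whenever its own session ends. The index of a session will be the reward that its server expects to earn in the last slot.

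**Definition 5 (Session Index).** Let $h_T(x)=\mu(x)$. For $t=T,T-1,\dots,2$, define

$$q_t=\frac1{e_t}\sum_xe_t(x)h_t(x),\qquad h_{t-1}(x)=\sum_{x'}P(x,x')\big[\phi_t(x')h_t(x')+(1-\phi_t(x'))q_t\big],$$

with $q_t=0$ if $e_t=0$. A session that starts at slot $a$ in state $x$ has index $h_a(x)$.

Write $\mathbb E_{a,x}$ for the expectation given that such a session starts, and $b$ for its last slot. Unrolling the recursion and using Assumption 1, we obtain

$$h_a(x)=f_a(x)+\mathbb E_{a,x}[q_{b+1};\,b<T],\qquad\text{where }f_a(x)=\mathbb E_{a,x}[\theta_i;\,b=T].\tag{5}$$

Here $i$ is the arm of the session. In $f_a(x)$, one may replace $\theta_i$ by the mean reward of the pull in slot $T$. Since the plan is Markov, neither expectation in (5) changes if we also condition on the earlier history of the arm.

The index is defined without reference to the prices. The next result shows that the prices nevertheless control it.

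**Theorem 6 (Interlacing).** If $e_a(x)>0$, then

$$p_a\le h_a(x)\le p_{a-1}.$$

Furthermore, if $w_T(x)>0$, then $\mu(x)\le p_T$.

*Proof.* The plan maximizes the utility, so no admissible modification can improve it. The last claim follows by considering an additional pull in slot $T$. For the first claim, we modify the plan in two ways on the event that a session starts at slot $a$ in state $x$.

First, postpone every pull of this session by one slot. If $b<T$, the session now ends in slot $b+1$, in which the original plan rests, and the original plan resumes afterwards. If $b=T$, the last pull is dropped. By (1), the conditional expected reward falls by $f_a(x)$. The payment falls by $p_a-p_{b+1}\mathbb I\{b<T\}$. Therefore,

$$f_a(x)\ge p_a-\mathbb E_{a,x}[p_{b+1};\,b<T].\tag{6}$$

Second, for $a\ge2$, advance every pull of this session by one slot. This is admissible because the plan rests in slot $a-1$. If $b=T$, add one pull in slot $T$. Otherwise, rest in slots $b$ and $b+1$ and then resume the original plan. The conditional expected reward rises by $f_a(x)$, and the payment rises by $p_{a-1}-p_b\mathbb I\{b<T\}$. Therefore,

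$$f_a(x)\le p_{a-1}-\mathbb E_{a,x}[p_b;\,b<T].\tag{7}$$

For $a=1$, this holds trivially.

We now use backward induction on $a$. If the session ends at a slot $b<T$ with positive probability, then $e_{b+1}>0$ by (4). Thus $q_{b+1}$ is an average of indices of sessions that start at $b+1>a$, and the induction hypothesis gives $p_{b+1}\le q_{b+1}\le p_b$. Substituting these bounds into (5), and using (6) and (7), gives the result. When $a=T$, we have $b=T$ and no induction hypothesis is needed. ∎

In particular, the indices of the successive sessions of an arm are nonincreasing. In the next section, we use them as priorities.

## 6 An Index Policy with the Optimal Guarantee

### 6.1 The Session Index Policy

Each arm follows its plan on a private clock $c_i$, which skips the slots in which the plan rests. The priority $H_i$ of the arm is the index of its current session, and stays fixed during that session. A terminal session is extended until the real horizon. We write $x_i$ for the current state of arm $i$.

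> **Algorithm 1: Session Index Policy $\pi^{\tt S}$**
>
> Solve (3) with equality in the capacity constraints, and compute $\phi$ and $h$.
>
> **Procedure** $\mathrm{Next}(i,s)$: For $t=s,\dots,T$, toss a coin with success probability $\phi_t(x_i)$. At the first success, set $c_i=t$ and $H_i=h_t(x_i)$, and return. If there is no success, retire arm $i$.
>
> Call $\mathrm{Next}(i,1)$ for every arm. Then, in each round:
>
> 1. Pull the $K$ unretired arms with the largest $H_i$, breaking ties by arm number. If fewer than $K$ remain, pull all of them.
> 2. Observe the new state $x_i$ of each pulled arm.
> 3. For each pulled arm with $c_i<T$, increase $c_i$ by one with probability $\phi_{c_i+1}(x_i)$. Otherwise, call $\mathrm{Next}(i,c_i+2)$.

The algorithm solves one linear program with $2T|\mathcal S|$ variables and runs one backward recursion. The prices are needed only in the analysis.

### 6.2 Performance Guarantee

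**Theorem 7 (Reward of the Session Index Policy).** Under Assumption 1, for all $n$, $K$ and $T$,

$$\mathtt{REW}_{\pi^{\tt S}}\ \ge\ \gamma_{n,K}\,\mathtt{LP}\ \ge\ \gamma_K\,\mathtt{OPT}.$$

Consequently, for fixed $n$ and $K$, the infimum of $\mathtt{OPT}/\mathtt{LP}$ over all horizons and all instances with $\mathtt{LP}>0$ is exactly $\gamma_{n,K}$.

**Remark (Single pulls).** For $K=1$, the guarantee is $1-(1-1/n)^n>1-1/e$.

**Remark (Meaning of optimality).** The constant is optimal as a fraction of $\mathtt{LP}$. This is not a hardness result, since an algorithm analyzed against a tighter upper bound could guarantee a larger fraction of $\mathtt{OPT}$.

*Proof.* We outline the argument here and give it in full in Appendix B. We write both $\mathtt{LP}$ and $\mathtt{REW}_{\pi^{\tt S}}$ as integrals over an index level $v$. At each level, a random number $L$ of arms have a session that crosses $v$, and a random number $W$ of planned pulls have priority above $v$ but contribute nothing at that level. Theorem 6 and the balance equation imply that $\mathbb E[L]\le K$ and that the integrand of $\mathtt{LP}$ equals

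$$\mathbb E[L]\,\big(T-\mathbb E[W]/K\big).$$

A pathwise counting argument and the independence of the arms show that the integrand of the policy is at least

$$\mathbb E[L\wedge K]\,\big(T-\mathbb E[W]/K\big).$$

Thus the time spent on exploration enters both expressions through the same factor. Since $L$ is a sum of $n$ independent Bernoulli variables, $\mathbb E[L\wedge K]\ge\gamma_{n,K}\mathbb E[L]$. The last claim follows from Proposition 3 by letting $T\to\infty$. ∎

**Corollary 8 (Additive Gap).** If $\mu\le1$, then

$$\mathtt{OPT}-\mathtt{REW}_{\pi^{\tt S}}\ \le\ \mathtt{LP}-\mathtt{REW}_{\pi^{\tt S}}\ \le\ T\sqrt{K/(2\pi)}.$$

This follows from Theorem 7, because $\mathtt{LP}\le KT$ and $1-\gamma_K\le1/\sqrt{2\pi K}$.

## 7 Conclusions

We determined the worst-case gap of the Lagrangian relaxation of finite-horizon Bayesian bandits for every number of arms and pulls, and attained it with a polynomial-time index policy. The approximation ratio rises from $1/2$ to $1-1/e$ for single pulls, and tends to one as $K$ grows, uniformly over horizons and priors. The proof relies on the martingale property and on all rounds having equal weight. We do not know whether the same constant holds with reward budgets or with general discount sequences.

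## Appendix A. An Inequality for Sums of Bernoulli Variables

The following facts are known (Hoeffding, 1956; Yan, 2011). We include a proof for completeness.

**Lemma 9.** Let $L$ be a sum of $n\ge K$ independent Bernoulli variables with $\mathbb E[L]\le K$. Then $\mathbb E[L\wedge K]\ge\gamma_{n,K}\mathbb E[L]$. Moreover,

$$\gamma_{n,K}=1-\binom nK\Big(\frac Kn\Big)^K\Big(1-\frac Kn\Big)^{n-K+1}\ \ge\ \gamma_K\ \ge\ 1-\frac1{\sqrt{2\pi K}}.$$

*Proof.* Let $g(j)=j\wedge K$ and $m=\mathbb E[L]$. Suppose that two of the variables have means $r$ and $s$, and let $L'$ be the sum of the others. With $\Delta$ denoting the forward difference,

$$\mathbb E[g(L)]=\mathbb E[g(L')]+(r+s)\,\mathbb E[\Delta g(L')]+rs\,\mathbb E[\Delta^2g(L')].$$

Since $\Delta^2g\le0$, replacing $r$ and $s$ by their average cannot increase this value. Among the mean vectors with sum $m$ that minimize $\mathbb E[g(L)]$, one of least Euclidean norm must therefore have equal entries. Hence $\mathbb E[g(L)]\ge\mathbb E[g(B')]$, where $B'\sim\mathrm{Binomial}(n,m/n)$.

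We can obtain $B'$ from $B$ by keeping each success with probability $m/K$. The number kept among the first $B\wedge K$ successes is at most $B'\wedge K$. Its mean is $(m/K)\,\mathbb E[B\wedge K]=\gamma_{n,K}m$, which proves the first claim.

Let $\beta_j=\mathbb P(B=j)$. Then $(K-j)\beta_j=(1-K/n)\big[(j+1)\beta_{j+1}-j\beta_j\big]$. Summing over $j<K$ gives $K-\mathbb E[B\wedge K]=(1-K/n)K\beta_K$, which is the closed form.

Adding a variable of mean zero to $B$ and applying the first claim shows that $\gamma_{n,K}\ge\gamma_{n+1,K}$. By the closed form, the limit is $\gamma_K$. The last inequality follows from $K!\ge\sqrt{2\pi K}\,(K/e)^K$. ∎

## Appendix B. Proof of Theorem 7

Run each plan through slot $T$ on the chain of its arm, with the same coins as in Algorithm 1. This produces a list of sessions for every arm, and the lists are independent. The policy works through these lists, treating terminal sessions as endless. Let $\bar N_i$ and $N_i$ be the numbers of pulls of arm $i$ under its plan and under the policy, respectively.

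By Theorem 6, the priority of an arm never increases. An arm that is being pulled therefore remains among the top $K$ until its own session ends. Thus *the policy never interrupts a session that it has begun*.

Call arm $i$ *finished* if its plan has no terminal session. In that case, let $m_i=\mu(X_{i,\bar N_i})$. Such an arm rests in slot $T$, so Theorem 6 gives

$$m_i\le p_T.\tag{8}$$

**Step 1. Exit values.** Let $H_S$ be the index of a session $S=[a,b]$. For the analysis only, we also give $S$ an exit value $Z_S$. If $S$ is terminal, then $Z_S=0$. Otherwise, using fresh randomness, draw a state $x\in\mathcal S$ with probability $e_{b+1}(x)/e_{b+1}$, and set $Z_S=h_{b+1}(x)$. This is well defined by (4). Denote the law of this value by $Q_{b+1}$; its mean is $q_{b+1}$. Theorem 6 gives, almost surely,

$$p_{b+1}\le Z_S\le p_b\le p_a\le H_S\le p_{a-1}.\tag{9}$$

Fix a level $v>0$ that differs from all the prices. A session is *high* if $H_S>v$, and *open* if $Z_S\le v<H_S$. If $S$ is open, any later session $S'=[a',b']$ of the same arm has $a'\ge b+2$, and so

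$$H_{S'}\le p_{a'-1}\le p_{b+1}\le Z_S\le v.$$

Hence an open session is the last high session of its arm, and each arm has at most one. We divide the arms into three classes:

- An arm is *open* if it has an open session.
- An arm is *useful* if it is finished and $m_i>v$.
- Every other arm is *wasteful*.

The classes are disjoint. Indeed, if an arm is useful, then $v<p_T$ by (8), and all its sessions have $Z_S\ge p_T>v$.

Let $L$ be the number of open arms. Let $W_i$ be the total length of the high sessions of arm $i$ if it is wasteful, and zero otherwise. Put $W=\sum_iW_i$. A high terminal session is open, so no session counted in $W$ is terminal. The class of arm $i$ and the value $W_i$ depend only on its own chain, coins and exit values.

**Step 2. Decomposition by levels.** For a session $S=[a,b]$ of arm $i$, define two counts:

- $\bar Y_S$ is the number of planned pulls of arm $i$ before slot $a$, plus $T-a+1$.
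- $Y_S$ is the number of pulls that the policy makes in the earlier sessions of arm $i$, plus $T-r+1$ if it begins $S$ in round $r\le T$.

If $S$ is terminal, then $\bar N_i=\bar Y_S$ and $N_i=Y_S$. Set

$$\bar C(v)=\sum_{S\text{ open}}\bar Y_S+\sum_{i\text{ useful}}\bar N_i,\qquad C(v)=\sum_{S\text{ open}}Y_S+\sum_{i\text{ useful}}N_i.$$

**Lemma 10.** We have $\mathtt{LP}=\int_0^\infty\mathbb E[\bar C(v)]\,dv$ and $\mathtt{REW}_{\pi^{\tt S}}=\int_0^\infty\mathbb E[C(v)]\,dv$.

*Proof.* Write $i(S)$ for the arm of session $S$. By (1),

$$\mathtt{REW}_{\pi^{\tt S}}=\mathbb E\Big[\sum_{S\text{ terminal}}\theta_{i(S)}Y_S\Big]+\mathbb E\Big[\sum_{i\text{ finished}}\theta_iN_i\Big].\tag{10}$$

Fix an arm $i$ and a slot $a$. Let $\mathcal G$ be generated by the complete runs of the other plans, and by the run of plan $i$ up to and including its decision in slot $a$. The event that a session $S$ of arm $i$ starts at $a$ belongs to $\mathcal G$.

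On this event, $Y_S$ is $\mathcal G$-measurable. The reason is that, until the first pull of $S$, the policy uses only the earlier sessions of arm $i$, the index $H_S$, and the sessions of the other arms. By (5) and the definition of $Z_S$,

$$\mathbb E[\theta_i\,\mathbb I\{S\text{ terminal}\}\mid\mathcal G]=\mathbb E[H_S-Z_S\mid\mathcal G].$$

Multiply by $Y_S$, take expectations, and sum over $i$ and $a$. Since $0\le Z_S\le H_S$, the first term of (10) equals

$$\mathbb E\Big[\sum_S(H_S-Z_S)Y_S\Big]=\int_0^\infty\mathbb E\Big[\sum_S\mathbb I\{Z_S\le v<H_S\}\,Y_S\Big]dv.$$

For the second term, condition on the complete runs of all plans. They determine $N_i$, and for a finished arm, $\theta_i$ has conditional mean $m_i=\int_0^\infty\mathbb I\{m_i>v\}\,dv$ by optional stopping. This proves the formula for the policy. The same argument with $\bar Y_S$ and $\bar N_i$ proves the formula for $\mathtt{LP}$. ∎

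**Step 3. The relaxation at one level.**

**Lemma 11.** We have $\mathbb E[L]\le K$ and $\mathbb E[\bar C(v)]=\mathbb E[L]\,\big(T-\mathbb E[W]/K\big)$.

*Proof.* Let $\tau\in\{0,\dots,T\}$ be the unique integer with $p_{\tau+1}<v<p_\tau$. We use (9) throughout.

*Case $\tau=0$.* Every high session starts at slot $1$ and is open, and no arm is useful. Thus $W=0$, $\bar C(v)=LT$ and $\mathbb E[L]\le e_1=K$.

*Case $\tau=T$.* Every session is high, and the open sessions are exactly the terminal ones. Thus $\mathbb E[L]=K$ and $\bar C(v)=\sum_i\bar N_i-W$. The expectation of the latter is $KT-\mathbb E[W]$.

*Case $0<\tau<T$.* No arm is useful, by (8). A session $[a,b]$ is high if $a\le\tau$, and is not high if $a\ge\tau+2$. Its exit value is above $v$ if $b\le\tau-1$, and below $v$ if $b\ge\tau+1$. Consequently, the open sessions are exactly those of the following three kinds.

| Kind of session | Expected number |
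|---|---|
| $a\le\tau<b$ | $K-e_{\tau+1}$ |
| $b=\tau$ and $Z_S\le v$ | $e_{\tau+1}\,Q_{\tau+1}([0,v])$ |
| $a=\tau+1$ and $H_S>v$ | $e_{\tau+1}\,Q_{\tau+1}((v,\infty))$ |

The second row uses (4), and the last two entries are zero if $e_{\tau+1}=0$. Adding the rows gives $\mathbb E[L]=K$.

Let $k_i$ be the number of planned pulls of arm $i$ in slots $1,\dots,\tau$. For an open session of any of the three kinds, $\bar Y_S=k_i+T-\tau$. If arm $i$ is not open, its high sessions are exactly those that start by slot $\tau$, and all of them end by slot $\tau$. In that case $W_i=k_i$. Therefore,

$$\bar C(v)=L(T-\tau)+\sum_{i=1}^nk_i-W.$$

Every slot has load $K$, so $\sum_i\mathbb E[k_i]=K\tau$. Taking expectations gives $\mathbb E[\bar C(v)]=KT-\mathbb E[W]$, as required. ∎

**Step 4. The policy at one level.**

**Lemma 12.** We have $\mathbb E[C(v)]\ge\mathbb E[L\wedge K]\,\big(T-\mathbb E[W]/K\big)$.

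*Proof.* We count $C(v)$ round by round. A useful arm receives one credit in each round in which it is pulled. An open arm receives one credit in each round in which it is pulled in a high session, and in each round after its open session has ended. The high sessions of an open arm are its open session and all earlier ones, and sessions are not interrupted. Hence the total number of credits is exactly $C(v)$.

Let $A_t\le K$ be the number of wasteful arms pulled in a high session in round $t$. Then $\sum_tA_t\le W$. There are two possibilities in round $t$.

- If $K$ arms are pulled in high sessions, then $K-A_t$ of them are open or useful. Each of these receives a credit.
- If fewer than $K$ arms are pulled in high sessions, then every arm whose current session is high is pulled, by the priority rule. Each open arm is therefore either pulled in a high session or past the end of its open session. All $L$ open arms receive a credit.

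In either case, the number of credits in round $t$ is at least

$$L\wedge(K-A_t)\ \ge\ (L\wedge K)\,(1-A_t/K).$$

Summing over the rounds, we obtain the pathwise bound

$$C(v)\ge(L\wedge K)\,(T-W/K).\tag{11}$$

Let $L_{-i}$ be the number of open arms other than $i$. If $W_i>0$, then arm $i$ is not open, and $L=L_{-i}$. Since $L_{-i}$ is independent of $W_i$,

$$\mathbb E[(L\wedge K)W_i]=\mathbb E[L_{-i}\wedge K]\,\mathbb E[W_i]\le\mathbb E[L\wedge K]\,\mathbb E[W_i].$$

Summing over $i$ and taking expectations in (11) proves the lemma. ∎

**Step 5. Comparison.** The variable $L$ is a sum of $n$ independent Bernoulli variables, and $\mathbb E[W]\le\sum_i\mathbb E[\bar N_i]=KT$. Lemmas 9, 11 and 12 therefore give

$$\mathbb E[C(v)]\ge\gamma_{n,K}\,\mathbb E[\bar C(v)]$$

for all but finitely many $v>0$. Integrating over $v$ and applying Lemma 10 yields $\mathtt{REW}_{\pi^{\tt S}}\ge\gamma_{n,K}\,\mathtt{LP}$. The second inequality of the theorem follows from Proposition 2 and Lemma 9. ∎
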